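# Global Dynamics of Heavy-Tailed SGDs with Non-Isolated Minima: Averaging and a Phase Transition at Tail Index Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Rhee proved that clipped stochastic gradient descent (SGD) with regularly varying noise converges, after a time change, to a Markov chain on the widest local minima. Their theorem requires every minimum to be an isolated point, which rules out over-parameterized models and losses with continuous symmetries. We extend it to compact manifolds of minima, for every tail index $\alpha>1$. The iterates now move along each manifold, as a jump process if $\alpha<2$ and as a diffusion if $\alpha\ge2$. The transition rates between the widest manifolds are averages over the invariant law of this motion, except in one regime where no averaging occurs and the limit is the jump process itself. For $\alpha<2$ and under a lower bound on the noise density, we also treat singular sets of minima: narrow sets are still eliminated, and Markov chain limits exist along subsequences. An example shows that this second theorem fails for $\alpha\ge2$.

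## 1 Introduction

Neural networks trained by SGD often generalize well, and a common explanation is that the noise steers the iterates toward wide minima. A precise version of this explanation has to describe how SGD moves between attraction fields over long horizons. Wang and Rhee [22] give such a description for the recursion

$$X_n=X_{n-1}+\varphi_b\big(-\eta\nabla f(X_{n-1})+\eta\sigma(X_{n-1})Z_n\big),\qquad n\ge1. \tag{1.1}$$

Here $\eta$ is the step size, $\varphi_b$ is the projection onto the closed ball of radius $b$, and the $Z_n$ are iid and regularly varying with index $\alpha>1$. They measure the width of a minimum by the number of jumps of size at most $b$ needed to leave its attraction field. Their main theorem [22, Theorem 3.2] says that, as $\eta\downarrow0$, the time-scaled iterates converge to a Markov chain on the widest minima.

That theorem assumes finitely many minimizers. However, minimizers of over-parameterized models typically form manifolds [7]. Even matrix factorization with weight decay is excluded: the loss is invariant under $(U,V)\mapsto(UQ,VQ)$ for orthogonal $Q$, so no nonzero minimizer is isolated once the inner dimension is at least two. In this paper the minima form compact connected sets $M_1,\dots,M_K$. Our contributions are as follows.

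- **Manifolds of minima.** Theorem 3.3 identifies the scaling limit of (1.1) for every $\alpha>1$, with exact rates, when the $M_i$ are manifolds of possibly different dimensions. The main theorem of [22] is the case where all dimensions are zero.
- **Singular sets of minima.** For $\alpha<2$, Theorem 3.5 allows crossings, boundaries and flat plateaus, at the price of a density assumption and of passing to subsequences. Corollary 3.6 shows, without subsequences, that narrow sets are eliminated. Proposition 3.7 shows that the restriction $\alpha<2$ in Theorem 3.5 is necessary.

### 1.1 Overview of the paper

Up to slowly varying factors, three time scales are involved. The iterates approach a set $M_i$ in about $\eta^{-1}$ steps. They move along it in about $\eta^{-\min(\alpha,2)}$ steps. They leave it after about $\eta^{-1-J_i(\alpha-1)}$ steps, where the width $J_i$ is the number of jumps needed to escape from the *most favorable point* of $M_i$.

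The middle scale has no counterpart for isolated minima. If $\alpha\ge2$ or $J_i\ge2$, it is shorter than the escape scale, so the position on $M_i$ equilibrates before an escape. If $\alpha<2$ and $J_i=1$, the two scales coincide, and the escape depends on where $M_i$ was entered.

The exit analysis behind [22] rests on approximate regeneration at each return to the minimizer [21]. Here successive returns occur at different points, with different escape probabilities. We therefore cut the trajectory at the times when $J_i$ large noise values arrive in quick succession. A deterministic argument shows that escape requires such a run. These runs occur only finitely often on the escape scale, so weak convergence suffices to analyze each of them. What remains is to find the law of the position at the start of a run.

### 1.2 Comparison to Related Works

The closest results are [22], its univariate predecessor [20], and the exit-time theorems of [21, 23]. All concern point attractors. The recent paper [23] allows more general state-dependent noise, a direction we do not pursue. The width, the exit measures and the transition graph below are set-valued versions of those in [22]. The splitting into small and large jumps goes back to Imkeller and Pavlyukevich [14].

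Högele and Pavlyukevich [12] treat attractors such as limit cycles under unclipped Lévy noise. There one jump causes each transition, and the deterministic flow does the averaging. In our setting the flow fixes every point of $M_i$, so the averaging measure is created by the noise.

The diffusion along a manifold of equilibria, and the use of the limit map of the flow to find it, are due to Katzenberger [16]; see Li, Wang and Arora [18] for SGD. These results concern asymptotically continuous noise and a single manifold. For Brownian noise, Eyring–Kramers asymptotics with non-isolated minima appear in [2, 24]. Replacing regeneration by local mixing is a familiar idea in metastability [4]. To our knowledge, no earlier result describes transitions of clipped heavy-tailed dynamics between non-isolated minima.

Section 2 gives the setting and Section 3 the results. The proofs are in the Appendix.

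## 2 Notations and Problem Settings

We write $|\cdot|$ for the Euclidean norm, $B_r(x)$ for an open ball, $A^r$ for the closed $r$-neighborhood of $A$, and $\mu(g)=\int g\,d\mu$. The law of (1.1) with $X_0=x$ is $\mathbf P_x$. The threshold $b\in(0,\infty)$ is fixed, and limits are taken as $\eta\downarrow0$ unless stated otherwise. Constants $c,c',c_1,\dots$ are positive and independent of $\eta$.

Convergence of finite-dimensional distributions (f.d.d.) refers to strictly positive times. The $L_p$ topology on càdlàg paths is that of $L_p$ convergence on every bounded time interval. The gradient flow $y_t(x)$ solves $\dot y=-\nabla f(y)$ with $y_0=x$.

**Assumption 1 (Landscape).** Let $f\in C^1(\mathbb R^d)$ and $K\ge2$. There are disjoint open sets $I_1,\dots,I_K$ and nonempty compact connected sets $M_i\subset I_i$ such that:

1. On $M_i$, the function $f$ is constant and $\nabla f=0$.
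2. For $x\in I_i$, the path $y_t(x)$ stays in $I_i$ for all $t\ge0$ and converges to a point $\Phi(x)\in M_i$.

Put $I=\bigcup_iI_i$, $M=\bigcup_iM_i$ and $N=\mathbb R^d\setminus I$.

**Assumption 2 (Noise).** The $Z_n$ are iid copies of $Z$, with $\mathbf EZ=0$. The tail $H(r)=\mathbf P(|Z|>r)$ is regularly varying with index $-\alpha<-1$. As $r\to\infty$, $\mathbf P(Z/r\in\cdot)/H(r)$ converges weakly, outside every ball around the origin, to a measure $\nu$. In polar coordinates $\nu=\alpha\rho^{-\alpha-1}d\rho\,\mathbf S(d\omega)$, where $\mathbf S$ is a probability measure on the sphere with a density bounded away from zero.

**Assumption 3 (Coefficients).** The maps $\nabla f$ and $\sigma$ are locally Lipschitz, and every $\sigma(x)\in\mathbb R^{d\times d}$ is invertible.

On $I_i\setminus M_i$, the function $f$ is strictly larger than on $M_i$. Hence, for small $\rho$, a trajectory that starts close enough to $M_i$ cannot reach distance $\rho$ from it. So $M_i$ is Lyapunov stable, and it attracts compact subsets of $I_i$ uniformly. In particular, for compact $A\subset I_i$,

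$$\mathcal O(A)=M_i\cup\{y_t(x):x\in A,\ t\ge0\}$$

is a compact subset of $I_i$.

Finally, set $H_\eta=H(1/\eta)$, $\lambda=H_\eta/\eta$, $m_2(r)=\mathbf E[|Z|^2;|Z|\le r]$, and

$$s=s(\eta)=\begin{cases}1/H_\eta,&\alpha<2,\\ 1/\big(\eta^2m_2(1/\eta)\big),&\alpha\ge2.\end{cases}$$

For $\alpha\ge2$, let $\Sigma=\mathbf E[ZZ^\top]/\mathbf E|Z|^2$ if the variance is finite, and $\Sigma=\int\omega\omega^\top\mathbf S(d\omega)$ otherwise. In both cases $\Sigma$ is positive definite.

## 3 Main Results

### 3.1 Characterization of Global Dynamics over Manifolds of Minima

Let $\mathcal G_i^{(0)}=M_i$, and let $\mathcal G_i^{(k)}=\mathcal O(\mathcal G_i^{(k-1)})^b$ as long as $\mathcal G_i^{(k-1)}\subset I_i$. These sets are compact, and $\mathcal G_i^{(k)}\supset M_i^{kb}$. Hence the *width*

$$J_i=\min\{k\ge1:\mathcal G_i^{(k)}\not\subset I_i\}$$

is finite. Define

$$J^*=\max_iJ_i,\qquad V^*=\{i:J_i=J^*\},\qquad\gamma_i=\eta\lambda^{J_i},\qquad\gamma^*=\eta\lambda^{J^*}.$$

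A jump with mark $w$ sends $x$ to $\Gamma(x,w)=x+\varphi_b(\sigma(x)w)$. For $x\in M_i$, marks $w_l\in\mathbb R^d$ and gaps $t_l\ge0$, set

$$\Gamma^{(1)}=\Gamma(x,w_1),\qquad\Gamma^{(k+1)}=\Gamma\big(y_{t_k}(\Gamma^{(k)}),w_{k+1}\big),\quad k<J_i.$$

The map $\Gamma^{(k)}$ is continuous in $(x,\mathbf w,\mathbf t)$, and its range is $\mathcal G_i^{(k)}$. The *exit measure* from $x\in M_i$ is

$$\mathbf C_i(\,\cdot\,;x)=\int\mathbf 1\{\Gamma^{(J_i)}(x,\mathbf w,\mathbf t)\in\cdot\,\}\;\nu^{\otimes J_i}(d\mathbf w)\,d\mathbf t, \tag{3.1}$$

where $\mathbf t$ ranges over $(0,\infty)^{J_i-1}$. For $j\ne i$, draw an edge $i\to j$ if $\mathcal G_i^{(J_i)}\cap I_j\ne\emptyset$.

**Assumption 4 (Threshold).**

1. $\mathbf C_i(N;x)=0$ for all $i$ and all $x\in M_i$.
2. From every $i\notin V^*$, some directed path leads to $V^*$.

**Remark 1.** If $d\ge2$ and $N$ has $\sigma$-finite $(d-1)$-dimensional Hausdorff measure, then part 1 holds for all but countably many $b$. Indeed, the image of $\nu$ under $\Gamma(z,\cdot)$ is absolutely continuous with respect to Lebesgue measure plus surface measure on $\partial B_b(z)$. Distinct spheres intersect in sets of zero surface measure, so only countably many spheres meet $N$ in positive surface measure.

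**Definition 3.1.** The set $M_i$ is *smooth* if it is a $C^3$ submanifold without boundary and $\Phi$ is $C^3$ on $I_i$. The index $i$ is *averaging* if $\alpha\ge2$ or $J_i\ge2$.

A single point is always smooth, since $\Phi$ is then constant on $I_i$. If $f$ is $C^\infty$, every Morse–Bott manifold of minima is smooth [3, 9]; this means a manifold on whose normal spaces the Hessian is positive definite. By [19], this covers minima satisfying a local Polyak–Łojasiewicz inequality.

The motion along a smooth set has the generator

$$\mathcal Lg(x)=\begin{cases}\displaystyle\int\Big[g\big(\Phi(\Gamma(x,w))\big)-g(x)-\nabla(g\circ\Phi)(x)^\top\sigma(x)w\Big]\nu(dw),&\alpha<2,\\[2mm] \tfrac12\operatorname{tr}\big(\sigma(x)\Sigma\sigma(x)^\top\nabla^2(g\circ\Phi)(x)\big),&\alpha\ge2.\end{cases}$$

**Proposition 3.2.** *Let Assumptions 1–4 hold, and let every $M_i$ be smooth. There is a càdlàg Markov process $\Xi$ on $M$ with generator $\mathcal L$ such that:*

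*(a) Under $\mathbf P_x$ with $x\in I$, the process $X_{\lfloor\cdot\,s\rfloor}$ converges in f.d.d. to $\Xi$ started at $\Phi(x)$.*

*(b) If $i$ is averaging, then $\Xi$ never leaves $M_i$ and has a unique invariant law $\pi_i$ there. The support of $\pi_i$ is $M_i$.*

We can now state the main result.

**Theorem 3.3.** *Let Assumptions 1–4 hold, and let every $M_i$ be smooth. Let $X_0=x_0\in I$ and $p\in[1,\infty)$.*

*(a) Suppose that $\alpha\ge2$ or $J^*\ge2$. Let $Y$ be the continuous-time Markov chain on $V^*$ specified in (3.3). For all $0<t_1<\dots<t_k$ and bounded continuous $g_1,\dots,g_k$,*

$$\mathbf E\prod_{l=1}^kg_l\big(X_{\lfloor t_l/\gamma^*\rfloor}\big)\longrightarrow\mathbf E\prod_{l=1}^k\pi_{Y_{t_l}}(g_l). \tag{3.2}$$

*Moreover, if $g:\mathbb R^d\to\mathbb R^m$ is continuous and takes a constant value $\bar g(i)$ on each $M_i$, then $g(X_{\lfloor\cdot/\gamma^*\rfloor})\Rightarrow\bar g(Y_\cdot)$ in the $L_p$ topology.*

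*(b) Suppose that $\alpha<2$ and $J^*=1$. Then $X_{\lfloor\cdot/\gamma^*\rfloor}$ converges to $\Xi$ started at $\Phi(x_0)$, both in f.d.d. and in the $L_p$ topology.*

To specify $Y$, put $\bar{\mathbf C}_i=\int\mathbf C_i(\,\cdot\,;x)\,\pi_i(dx)$ for averaging $i$. Consider the discrete-time Markov chain on $M$ that moves from $x\in M_i$ as follows.

- If $i\in V^*$, it is absorbed.
- If $i\notin V^*$ is averaging, it moves to $\Phi(z)$, where $z$ is drawn from the normalized restriction of $\bar{\mathbf C}_i$ to $I\setminus I_i$.
- If $i\notin V^*$ is not averaging, it moves to the first point outside $M_i$ visited by $\Xi$ started at $x$.

The proof shows that this chain is well defined and is absorbed almost surely. Let $\theta(j\mid x)$ be the probability that it is absorbed in $M_j$. The initial law and the jump rates of $Y$ are, for distinct $i,j\in V^*$,

$$\mathbf P(Y_0=j)=\theta\big(j\mid\Phi(x_0)\big),\qquad Q(i,j)=\int_{I\setminus I_i}\theta\big(j\mid\Phi(z)\big)\,\bar{\mathbf C}_i(dz). \tag{3.3}$$

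**Remark 2 (Isolated minima).** Assume the hypotheses of [22, Theorem 3.2], and take $M_i=\{m_i\}$. Our reachable sets are the closures of those in [22], so the widths and the graphs agree by Assumption 6(ii) there. Their Assumptions 5 and 6(i) imply our Assumption 4. Each $\pi_i$ is a point mass, and we may take $g(x)=x$ in part (a). Thus Theorem 3.3 contains that theorem. Its contraction and dissipativity hypotheses are not needed.

**Remark 3 (The two regimes).** For $\alpha\ge2$, the law $\pi_i$ does not involve $b$, and it depends on the noise only through $\Sigma$. Suppose also that $\sigma\Sigma\sigma^\top$ is a constant multiple of the identity, and that $f$ is $C^\infty$ and Morse–Bott at $M_i$. Then we recover the familiar weight [13]

$$\pi_i(dx)\propto\det\big(\nabla^2f(x)|_{(T_xM_i)^\perp}\big)^{-1/2}\operatorname{vol}(dx).$$

Indeed, $G=g\circ\Phi$ satisfies $e^{-\beta f}\Delta G=\operatorname{div}(e^{-\beta f}\nabla G)$. Integrating against a cutoff and letting $\beta\to\infty$ shows that this measure annihilates $\mathcal Lg$. It is therefore invariant by Echeverría's theorem [8, Theorem 4.9.17].

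In case (b), the index of the current set need not be a Markov chain. Suppose $i$ has an outgoing edge and $\Xi$ starts at a point of $M_i$ farther than $b$ from $I_i^c$. The exit time from $M_i$ is then finite, but it is at most $t$ with probability $o(t)$ as $t\downarrow0$. So it is not exponential.

### 3.2 Singular Sets of Minima and Elimination of Narrow Minima

For $\alpha<2$, the iterates can jump over singularities as fast as they move along the set. Regularity on a dense subset is then enough.

**Definition 3.4.** A point $x\in M_i$ is *regular* if there is a function $\Lambda$ with Lipschitz gradient on a neighborhood of $x$ such that $\Lambda(x)=0$, $\Lambda>0$ elsewhere, and $\nabla\Lambda\cdot\nabla f\ge0$.

Each of the following conditions implies that $x$ is regular.

- The function $f$ is convex near $x$, as in the interior of a plateau. Take $\Lambda(z)=|z-x|^2$.
- The map $\Phi$ is $C^2$ near $x$. Take $\Lambda=|\Phi-x|^2+f-f(x)$.
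- Near $x$, the function $f$ is $C^\infty$ and $M_i$ is a Morse–Bott manifold. The nearest-point projection $\Pi$ then satisfies $|D\Pi\,\nabla f|=O(|\nabla f|^2)$. Take $\Lambda=|\Pi-x|^2+c\,(f-f(x))$ with $c$ large.

**Assumption 5 (Density bound).** Outside some ball, $\mathbf P(Z\in dz)\ge c\,H(|z|)\,|z|^{-d}\,dz$.

This holds, for example, for multivariate Student noise.

**Theorem 3.5.** *Let Assumptions 1–5 hold, with $\alpha<2$ and $J^*\ge2$. Suppose that each $M_i$ either is smooth, or has $J_i\ge2$ and a dense set of regular points. Then every sequence $\eta\downarrow0$ has a subsequence along which the conclusions of Theorem 3.3(a) hold for all $x_0\in I$. For each non-smooth $M_i$, the law $\pi_i$ may depend on the subsequence, and its support is all of $M_i$.*

**Corollary 3.6.** *Under the hypotheses of Theorem 3.3 or Theorem 3.5, fix $t,\rho>0$. The proportion of steps $n\le t/\gamma^*$ at which $X_n\in\bigcup_{i\in V^*}M_i^\rho$ tends to one in probability.*

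The next example has two sets of minima, each an eight-dimensional disc pierced by a segment. Let $\chi$ be smooth and even, with $\chi'>0$ on $(0,\infty)$ and $\chi(u)=|u|-3$ for $|u|\ge1$. For $(u,v)\in\mathbb R\times\mathbb R^8$, set

$$f(u,v)=\chi(u)^2|v|^2+\big(\chi(u)^2-1\big)_+^2+\big(|v|^2-1\big)_+^2. \tag{3.4}$$

**Proposition 3.7.** *Take (3.4) with $\sigma\equiv\mathrm{Id}$ and $b<2$. Let $Z$ be rotation invariant and satisfy Assumptions 2 and 5. Then all hypotheses of Theorem 3.5 hold, except possibly $\alpha<2$. If $\alpha\ge2$, any laws $\pi_i$ on $M_i$ for which (3.2) holds along a sequence, for all $x_0\in I$, are carried by the discs. In particular, they do not have full support.*

We do not know whether the subsequence in Theorem 3.5 can be dispensed with. We also leave open the description of singular sets for $\alpha\ge2$.

---

Appendix A shows that leaving $I_i$ requires a run of $J_i$ large steps. Appendix B provides two convergence lemmas. Appendix C derives the theorems from two propositions, which are proved in Appendices D and E. Appendix F treats the example.

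## A Confinement Estimates and Related Lemmas

Karamata's theorem [6] and $\mathbf EZ=0$ give, for each $\delta>0$,

$$H_\eta^{-1}\,\mathbf E[\eta Z;|\eta Z|\le\delta]\to-\int_{|w|>\delta}w\,\nu(dw), \tag{A.1}$$

$$s\,\mathbf E[|\eta Z|^2;|\eta Z|\le\delta]\to\frac{\alpha\,\delta^{2-\alpha}}{2-\alpha}\qquad(\alpha<2), \tag{A.2}$$

$$s\,\mathbf E[\eta^2ZZ^\top;|\eta Z|\le\delta]\to\Sigma\quad\text{and}\quad sH_\eta\to0\qquad(\alpha\ge2). \tag{A.3}$$

Statement (A.3) is immediate if the variance is finite. Otherwise $\alpha=2$, and $m_2(r)\sim2\int_0^ruH(u)\,du$ is slowly varying and of larger order than $r^2H(r)$. Integration by parts and Assumption 2 then give (A.3). In all cases,

$$\lambda\to0,\qquad\eta s\to\infty,\qquad\eta^2s=O(1),\qquad sH_\eta=O(1).$$

**Lemma A.1.** *Let $D$ be compact and $\varepsilon,\beta>0$. Set*

$$W_n=\sum_{l\le n}\mathbf 1\{X_{l-1}\in D,\ |\eta Z_l|\le\delta\}\,\eta\sigma(X_{l-1})Z_l.$$

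*For every sufficiently small $\delta>0$,*

$$\sup_x\mathbf P_x\big(|W_n-W_m|>\varepsilon\text{ for some }m\le\eta^{-\beta},\ m<n\le m+1/\eta\big)\to0.$$

*Proof.* Fix $0<a<\min(\alpha-1,1)$. Each coordinate of an increment of $W$ is bounded by $c\delta$. Its conditional mean is $O(H_\eta)$ by (A.1). Its conditional second moment is $O(\eta^{1+a})$, since $\mathbf E|Z|^{1+a}<\infty$. Over $1/\eta$ steps, the compensator is therefore $O(\lambda)$ and the predictable variance is $O(\eta^a)$.

By Freedman's inequality [10], a martingale with increments bounded by $k$ and predictable variance at most $v$ reaches level $u$ with probability at most $(ev/(ku))^{u/k}$. Take $k=2c\delta$ and $u=\varepsilon/(2d)$. For small $\delta$ the bound is $O(\eta^{\beta+1})$. Now sum over $m$, coordinates and signs. ∎

Consider a sequence $x_0,x_1,\dots$ in which some steps are *marked*. We call it an *$\varepsilon$-pseudo-orbit* if:

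- every marked step has length at most $b$;
- every unmarked step has the form $x_n=x_{n-1}-\eta\nabla f(x_{n-1})+e_n$;
- the sum of the $e_n$ over any block of at most $1/\eta$ consecutive unmarked steps has norm at most $\varepsilon$.

Let $A\subset I_i$ be compact and $t<\infty$, and let $\varepsilon,\eta$ be small. By Gronwall's inequality on $\mathcal O(A)^1$, an $\varepsilon$-pseudo-orbit without marked steps that starts within $\varepsilon$ of $x\in A$ satisfies

$$\max_{n\le t/\eta}|x_n-y_{\eta n}(x)|\le c_{A,t}\,(\varepsilon+\eta). \tag{A.4}$$

**Lemma A.2.** *For compact $A\subset I_i$ and $t<\infty$, we have $\max_{n\le t/\eta}|X_n-y_{\eta n}(x)|\to0$ in $\mathbf P_x$-probability, uniformly in $x\in A$.*

*Proof.* Apply Lemma A.1 with $D=\mathcal O(A)^1$, $\beta=2$ and arbitrarily small $\varepsilon$. Take $\delta$ so small that steps from $D$ with $|\eta Z_n|\le\delta$ are not clipped. With probability $1-O(\lambda)$, all of the first $t/\eta$ steps satisfy $|\eta Z_n|\le\delta$. Now use (A.4). ∎

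Given $T$, a *run* is a maximal sequence of marked steps whose consecutive gaps are at most $L=\lfloor T/\eta\rfloor$.

**Lemma A.3.** *There are $\varepsilon,T>0$ and compact sets $D_i\subset I_i$, with $M_i$ in the interior of $D_i$, such that the following holds for small $\eta$. Every finite $\varepsilon$-pseudo-orbit that starts in $M_i^\varepsilon$, and all of whose runs have fewer than $J_i$ steps, lies in $D_i$.*

*Proof.* We first prove the following claim.

$(*)$ For compact $A\subset I_i$ and $\rho>0$, there are $\varepsilon(A,\rho)\in(0,\rho]$ and $T(A,\rho)$ with this property for small $\eta$. Every $\varepsilon(A,\rho)$-pseudo-orbit without marked steps that starts in $A^{\varepsilon(A,\rho)}$ stays in $\mathcal O(A)^\rho$, and it lies in $M_i^\rho$ from step $\lfloor T(A,\rho)/\eta\rfloor$ on.

Choose $\rho'\le\rho/2$ with $M_i^{\rho'}\subset I_i$ and $\mathcal O(M_i^{\rho'})\subset M_i^{\rho/2}$. Choose $T\ge2$ such that $y_t(A\cup M_i^{\rho'})\subset M_i^{\rho'/2}$ for $t\ge T-1$. For small $\varepsilon$, the error in (A.4) for the set $A\cup M_i^{\rho'}$ and horizon $T$ is at most $\rho'/2$. So the first block of $\lfloor T/\eta\rfloor$ steps stays in $\mathcal O(A)^\rho$ and ends in $M_i^{\rho'}$. Each later block starts and ends in $M_i^{\rho'}$ and stays in $M_i^\rho$. This proves $(*)$.

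Write $J=J_i$ and $O_k=\mathcal O(\mathcal G_i^{(k)})$ for $k<J$. Choose $\rho_{J-1}>0$ such that $D_i:=O_{J-1}^{\rho_{J-1}}\subset I_i$. Define

$$\rho_{k-1}=\varepsilon(\mathcal G_i^{(k)},\rho_k)\quad(k=J-1,\dots,0),\qquad\varepsilon=\varepsilon(D_i,\rho_{-1}),\qquad T=T(D_i,\rho_{-1}).$$

Before the first marked step, the sequence lies in $O_0^{\rho_0}=M_i^{\rho_0}$. Suppose it lies in $O_{k-1}^{\rho_{k-1}}$ just before the $k$-th step of a run, where $k<J$. That step lands within $\rho_{k-1}$ of $\mathcal G_i^{(k)}$. By $(*)$, the sequence then stays in $O_k^{\rho_k}\subset D_i$ until the next marked step.

If the next marked step begins a new run, at least $L$ unmarked steps precede it. By $(*)$ with $A=D_i$, the sequence is then back in $M_i^{\rho_{-1}}\subset O_0^{\rho_0}$. This closes the induction. Finally, take the smallest $\varepsilon$ and the largest $T$ over all $i$. ∎

**Choice of constants.** From now on, fix $\varepsilon,T,D_i$ as in Lemma A.3. Let $D=\bigcup_iD_i$ and $\bar\sigma=\max_D\|\sigma\|$. Fix $\delta>0$ such that Lemma A.1 holds for $D$, $\varepsilon$ and $\beta=\alpha J^*+1$, and such that

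$$2\bar\sigma\delta\le\min(\varepsilon,b),\qquad D_i^{2\bar\sigma\delta}\subset I_i\quad\text{for all }i.$$

Step $n$ is *large* if $|\eta Z_n|>\delta$, and we mark the large steps. Let $\tau_i$ be the first time at which a run reaches $J_i$ steps. Put $\kappa_i=\delta^{-\alpha J_i}T^{J_i-1}$.

**Lemma A.4.** *Let $A\subset I_i$ be compact.*

*(a) The variable $\gamma_i\tau_i$ converges in law to an exponential variable of rate $\kappa_i$.*

*(b) There is a compact $A'\subset I_i$ such that $\inf_{x\in A}\mathbf P_x(X_n\in A'\text{ for all }n<\tau_i)\to1$. For $A=M_i^\varepsilon$ one can take $A'=D_i$.*

*(c) If $\eta n_\eta\to\infty$ and $\rho>0$, then $\sup_{x\in A}\mathbf P_x(\tau_i>n_\eta,\ X_{n_\eta}\notin M_i^\rho)\to0$.*

*Proof.* (a) Write $J=J_i$. Let $p_\eta=H(\delta/\eta)\sim\delta^{-\alpha}H_\eta$ and $q_\eta=1-(1-p_\eta)^L\sim\delta^{-\alpha}T\lambda$. Then

$$p_\eta q_\eta^{J-1}\sim\kappa_i\gamma_i. \tag{A.5}$$

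Regard a run as finished $L$ steps after its last large step. The waiting times before successive runs are independent and geometric with parameter $p_\eta$. The number $\ell$ of runs begun by time $\tau_i$ is independent of them and geometric with parameter $q_\eta^{J-1}$. The total waiting time is therefore geometric with parameter $p_\eta q_\eta^{J-1}$. It differs from $\tau_i$ by at most $JL\ell$, whose mean is $o(1/\gamma_i)$ because $p_\eta L\to0$.

(b) First let $A=M_i^\varepsilon$. Steps from $D_i$ that are not large are not clipped. By Lemma A.1, with probability tending to one, $X$ is an $\varepsilon$-pseudo-orbit up to and including the earlier of time $\eta^{-\beta}$ and its first step outside $D_i$. By (a), $\tau_i<\eta^{-\beta}$ with probability tending to one. Lemma A.3 gives the claim.

For general $A$, Lemma A.2 shows that $X$ reaches $M_i^\varepsilon$ within $O(1/\eta)$ steps while staying close to $\mathcal O(A)$. With probability tending to one, none of these steps is large. Apply the Markov property.

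(c) Choose $t$ such that $y_r(A')\subset M_i^{\rho/2}$ for $r\ge t-1$. Apply (b) at time $n_\eta-\lfloor t/\eta\rfloor$, and then Lemma A.2. ∎

Let $\mathbf C_i^0(\,\cdot\,;x)$ be defined by (3.1), with the integral restricted to $|w_l|>\delta$ and $t_l\le T$ for all $l$. Its total mass is $\kappa_i$.

**Lemma A.5.** *(a) The measures $\mathbf C_i^0(\,\cdot\,;x)$ and $\mathbf C_i(\,\cdot\,;x)$ agree on $I_i^c$. In particular, $\mathbf C_i(I_i^c;x)\le\kappa_i$.*

*(b) If $i\to j$, then $\mathbf C_i(I_j;x)>0$ for all $x$ in a nonempty relatively open subset of $M_i$.*

*Proof.* (a) Fix $(x,\mathbf w,\mathbf t)$ with all $t_l>0$. Starting from $x$, perform the jumps $z\mapsto\Gamma(z,w_l)$ at steps separated by $\lceil t_l/\eta\rceil$, with Euler steps in between, and mark the jumps. The endpoint converges to $\Gamma^{(J_i)}(x,\mathbf w,\mathbf t)$.

If some $t_l>T$, then no run has $J_i$ steps. If some $|w_l|\le\delta$, then that jump starts in $D_i$ by Lemma A.3. It can therefore be left unmarked, with an error of norm at most $\bar\sigma\delta+O(\eta)\le\varepsilon$. In both cases Lemma A.3 places the endpoint in the closed set $D_i\subset I_i$.

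(b) The set $\{(x,\mathbf w,\mathbf t):\Gamma^{(J_i)}\in I_j\}$ is nonempty and relatively open, and $\nu$ charges every nonempty open set. ∎

## B Sample Path Convergence to Jump Processes

We use the extended continuous mapping theorem [15, Theorem 4.27] in the following form.

**(CM)** Let $h_\eta$ be uniformly bounded measurable functions with $h_\eta(x_\eta)\to h(x)$ whenever $x_\eta\to x\in U$. If $\xi_\eta\Rightarrow\xi$ and $\xi\in U$ almost surely, then $\mathbf Eh_\eta(\xi_\eta)\to\mathbf Eh(\xi)$.

**Lemma B.1.** *Let $U$ be a union of some of the $I_i$, let $a_\eta\to0$, and let $g$ be bounded and continuous. Let $\zeta\ge1$ be a finite stopping time, whose definition may depend on the field containing $X_0$. Assume the following whenever $x_\eta\to x\in U$ and $a_\eta n_\eta\to u\in(0,\infty)$.*

1. *Under $\mathbf P_{x_\eta}$, we have $(a_\eta\zeta,X_\zeta)\Rightarrow R(x,\cdot)$. Here $R(x,\cdot)$ is a law on $[0,\infty)\times U$ whose first marginal has no atom in $(0,\infty)$.*
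2. *$\mathbf E_{x_\eta}[g(X_{n_\eta});\zeta>n_\eta]\to\psi(x,u)$.*

*Let $S_0=0$ and $z_0=x$, and draw $(S_{k+1}-S_k,z_{k+1})$ from $R(z_k,\cdot)$. If $S_k\to\infty$ almost surely, then for all such $x_\eta$ and $n_\eta$,*

$$\mathbf E_{x_\eta}g(X_{n_\eta})\to\sum_{k\ge0}\mathbf E\big[\psi(z_k,u-S_k);S_k<u\big].$$

*Proof.* Let $0=\zeta_0<\zeta_1<\cdots$ be the iterates of $\zeta$, with $\zeta_{k+1}=\zeta_k+1$ if $X_{\zeta_k}\notin U$. The strong Markov property, condition 1 and (CM) give, by induction,

$$(a_\eta\zeta_k,X_{\zeta_k})\Rightarrow(S_k,z_k). \tag{B.1}$$

Induction also gives $\mathbf P(S_k=u)=0$. By condition 2 and (CM), $\mathbf E_{x_\eta}[g(X_{n_\eta});\zeta_k\le n_\eta<\zeta_{k+1}]$ converges to the $k$-th term of the series. The terms with $k\ge k_0$ contribute at most $\|g\|_\infty\mathbf P(S_{k_0}<u)+o(1)$. Let $k_0\to\infty$. ∎

**Lemma B.2.** *Let càdlàg processes $\xi^\eta$ converge in f.d.d. to a càdlàg process $\xi$. If $\sup_{r\le t}|\xi^\eta_r|$ is tight as $\eta\downarrow0$ for every $t$, then $\xi^\eta\Rightarrow\xi$ in the $L_p$ topology.*

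*Proof.* By projecting onto a large ball, we may assume that all the processes are uniformly bounded. For fixed $m$, the step processes $r\mapsto\xi^\eta_{(\lfloor mr\rfloor+1)/m}$ converge in law in $L_p[0,t]$. By bounded convergence,

$$\mathbf E\int_0^t\big|\xi^\eta_r-\xi^\eta_{(\lfloor mr\rfloor+1)/m}\big|^pdr\to\mathbf E\int_0^t\big|\xi_r-\xi_{(\lfloor mr\rfloor+1)/m}\big|^pdr.$$

The right side vanishes as $m\to\infty$, by right continuity. Apply [5, Theorem 3.2]. ∎

## C Proof of Theorems 3.3 and 3.5

For an averaging index we have $s\gamma_i\to0$. The only further information needed about such an index is the following.

**Condition 1.** There is a probability measure $\pi_i$ with support $M_i$ such that, for every compact $A\subset I_i$ and bounded continuous $g$,

$$\lim_{t\to\infty}\limsup_{\eta\downarrow0}\sup_{x\in A}\big|\mathbf E_xg(X_{\lfloor ts\rfloor})-\pi_i(g)\big|=0.$$

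For $\alpha\ge2$, let $\mathcal L^0=\mathcal L$. For $\alpha<2$, remove the large jumps:

$$\mathcal L^0g(x)=\mathcal Lg(x)-\int_{|w|>\delta}\big[g(\Phi(\Gamma(x,w)))-g(x)\big]\nu(dw).$$

**Proposition C.1.** *Let $M_i$ be smooth. There is a càdlàg Markov process $\Xi^0$ on $M_i$, with generator $\mathcal L^0$ and transition kernels $P^0_t$, such that:*

*(a) Let $x_\eta\to x\in I_i$ and $n_\eta/s\to u\in(0,\infty)$. Under $\mathbf P_{x_\eta}$, conditionally on there being no large step up to $n_\eta$, we have $X_{n_\eta}\Rightarrow P_u^0(\Phi(x),\cdot)$.*

*(b) There are $t_0>0$ and a measure $\mu^0$ with support $M_i$ such that $P^0_t(x,\cdot)\ge\mu^0$ for all $x\in M_i$ and $t\ge t_0$.*

**Proposition C.2.** *Let $\alpha<2$ and $J_i\ge2$, let Assumption 5 hold, and let the regular points be dense in $M_i$. Then every sequence $\eta\downarrow0$ has a subsequence along which Condition 1 holds.*

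We prove these in Appendices D and E, and first draw their consequences.

*Proof of Proposition 3.2.* We show that, whenever $x_\eta\to x\in I$ and $n_\eta/s\to u\in(0,\infty)$,

$$X_{n_\eta}\Rightarrow\Xi_u\quad\text{under }\mathbf P_{x_\eta},\qquad\text{where }\Xi_0=\Phi(x). \tag{C.1}$$

For $\alpha\ge2$, take $\Xi=\Xi^0$. Since $sH_\eta\to0$, the conditioning in Proposition C.1(a) has probability tending to one, and (C.1) follows.

For $\alpha<2$, let $\Xi$ evolve as $\Xi^0$ and, in addition, jump from $z$ to $\Phi(\Gamma(z,w))$ at rate $\mathbf 1\{|w|>\delta\}\nu(dw)$. For $z\in M_i$, the point $\Gamma(z,w)$ lies in $I_i$ if $J_i\ge2$. If $J_i=1$, it lies in $I$ for $\nu$-almost every $w$, by Assumption 4. So $\Xi$ is well defined, and its generator is $\mathcal L$.

Let $\zeta$ be the first large step and $a_\eta=H_\eta$. Condition on the value of $\zeta$ and apply Proposition C.1(a). This verifies the hypotheses of Lemma B.1 with

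$$R(x,\cdot)=\operatorname{Law}\big(\mathsf e,\Gamma(\Xi^0_{\mathsf e},\mathsf w)\big),\qquad\psi(x,u)=e^{-\delta^{-\alpha}u}P_u^0g(\Phi(x)). \tag{C.2}$$

Here $\Xi^0$ starts at $\Phi(x)$, $\mathsf e$ is exponential with rate $\delta^{-\alpha}$, $\mathsf w$ has law $\delta^\alpha\nu|_{\{|w|>\delta\}}$, and the three are independent. The series in Lemma B.1 equals $\mathbf Eg(\Xi_u)$, which proves (C.1). Part (a) follows from (C.1), the Markov property and (CM).

If $i$ is averaging, then $\Xi$ stays in $M_i$, and its kernel at time $t_0$ dominates $c\mu^0$. Doeblin's theorem gives a unique invariant law $\pi_i\ge c\mu^0$, and convergence to $\pi_i$ in total variation, uniformly in the starting point. This proves (b). ∎

Together with (C.1) and compactness of $A$, this uniform convergence proves Condition 1 for a smooth averaging set. Only the smoothness of that one set is needed, since Lemma B.1 can be applied with $U=I_i$.

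**Lemma C.3.** *Let $i$ be averaging and satisfy Condition 1. Let $x_\eta\to x\in I_i$ and $\gamma_in_\eta\to u\in(0,\infty)$. Then, for bounded continuous $g$,*

$$\mathbf E_{x_\eta}[g(X_{n_\eta});\tau_i>n_\eta]\to e^{-\kappa_iu}\pi_i(g), \tag{C.3}$$

*and under $\mathbf P_{x_\eta}$,*

$$(\gamma_i\tau_i,X_{\tau_i})\Rightarrow\operatorname{Exp}(\kappa_i)\otimes\Big(\kappa_i^{-1}\!\int\mathbf C_i^0(\,\cdot\,;z)\,\pi_i(dz)\Big). \tag{C.4}$$

*Proof.* We drop the index $i$. Put $m=n_\eta-\lfloor ts\rfloor$. Since $s\gamma\to0$, Lemma A.4(a) gives $\mathbf P(m<\tau\le n_\eta)\to0$. The left side of (C.3) therefore equals

$$\mathbf E_{x_\eta}\big[\mathbf E_{X_m}g(X_{\lfloor ts\rfloor});\tau>m\big]+o(1).$$

On $\{\tau>m\}$, the point $X_m$ lies in a fixed compact subset of $I_i$, except with vanishing probability, by Lemma A.4(b). Apply Condition 1 and let $t\to\infty$. This proves (C.3).

Let $\tau^-$ be the first step of the run that reaches $J$ steps at time $\tau$. Then $\{\tau^-=n\}=E_n\cap F_n$, where

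- $E_n$ is the event that $\tau\ge n$ and none of the $L$ steps before $n$ is large;
- $F_n$ is the event that step $n$ is large and the next $J-1$ gaps between large steps are at most $L$.

The event $E_n$ depends only on $Z_1,\dots,Z_{n-1}$. The event $F_n$ is independent of these variables and has probability $p_\eta q_\eta^{J-1}$. Also $\mathbf P(\{\tau\ge n\}\setminus E_n)\le p_\eta L\to0$. For continuous $h$ with compact support, (A.5), (C.3) and bounded convergence give

$$\mathbf E\big[h(\gamma\tau^-)g(X_{\tau^--1})\big]=p_\eta q_\eta^{J-1}\sum_nh(\gamma n)\,\mathbf E[g(X_{n-1});E_n]\to\pi(g)\int_0^\infty h(u)\kappa e^{-\kappa u}du.$$

Thus $(\gamma\tau^-,X_{\tau^--1})\Rightarrow\operatorname{Exp}(\kappa)\otimes\pi$. Moreover, $\gamma(\tau-\tau^-)\le\gamma JL\to0$.

By the same factorization, the noise from step $\tau^-$ onward is independent of $(\tau^-,X_{\tau^--1})$. The $J$ large values of $\eta Z$ and the $J-1$ gaps multiplied by $\eta$ are independent. They converge in law to $\delta^\alpha\nu|_{\{|w|>\delta\}}$ and to the uniform law on $[0,T]$, respectively.

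Between large steps, the noise is conditioned on an event of probability tending to one, so Lemma A.2 applies there. A large step maps $z$ to $z+\varphi_b(\sigma(z)\eta Z-\eta\nabla f(z))$. Hence, if $X_{\tau^--1}\to z\in M_i$, then $X_\tau\Rightarrow\kappa^{-1}\mathbf C^0(\,\cdot\,;z)$. Now (CM) gives (C.4). ∎

*Proof of Theorem 3.3(a) and Theorem 3.5.* Condition 1 holds for every averaging index. For Theorem 3.5, this requires passing to a subsequence by Proposition C.2. Every index in $V^*$ is averaging, and every non-averaging set is smooth.

We apply Lemma B.1 with $U=I$, $a_\eta=\gamma^*$, and $\zeta=\tau_i$ when $X_0\in I_i$. For $x\in I_i$, the spatial marginal of $R(x,\cdot)$ is given by (C.4) if $i$ is averaging, and by (C.2) otherwise. It gives no mass to $N$, by Assumption 4. The time component is as follows.

- If $i\in V^*$, it is an independent exponential of rate $\kappa_i$, and $\psi(x,u)=e^{-\kappa_iu}\pi_i(g)$.
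- If $i\notin V^*$, then $\gamma^*/\gamma_i\to0$. The time component is zero, and $\psi(x,u)=0$.

Consider an edge $i\to j$. By Lemma A.5, the probability that $z_{k+1}\in I_j$ given $z_k\in I_i$ is bounded below by a positive constant. For averaging $i$, it equals $\kappa_i^{-1}\bar{\mathbf C}_i(I_j)$, and $\pi_i$ has full support. For other $i$, Proposition C.1(b) bounds it below by

$$e^{-\kappa_it_0}\kappa_i^{-1}\int\mathbf C_i(I_j;z)\,\mu^0(dz)>0.$$

By Assumption 4, $(z_k)$ therefore visits $\bigcup_{j\in V^*}I_j$ infinitely often. So $S_k\to\infty$.

Let $Y_t$ be the index of the field containing $z_k$ when $S_k\le t<S_{k+1}$. By Lemma A.5(a), the sequence $\Phi(z_k)$, observed at changes of field and stopped in a widest field, is the chain defining $\theta$. From $i\in V^*$, a new point $z$ is drawn at rate $\int\mathbf C_i^0(dz;x)\pi_i(dx)$, and the next widest field visited has law $\theta(\cdot\mid\Phi(z))$. Draws with $z\in I_i$ leave $Y$ unchanged. Hence $Y$ is the chain (3.3). Lemma B.1 now gives

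$$\mathbf E_{x_\eta}g(X_{n_\eta})\to\mathbf E\,\pi_{Y_u}(g)\qquad\text{whenever }x_\eta\to x_0\in I,\ \ \gamma^*n_\eta\to u\in(0,\infty).$$

The limit law is carried by $\bigcup_{j\in V^*}M_j$. From a point of $M_j$ with $j\in V^*$, the chain $Y$ starts at $j$. So the Markov property, (CM) and induction on $k$ prove (3.2).

It remains to check that $\max_{n\le t/\gamma^*}|X_n|$ is tight. By (B.1), we can choose $k_0$ and a compact $A\subset I$ so that, with probability arbitrarily close to one, $\zeta_{k_0}>t/\gamma^*$ and $X_{\zeta_k}\in A$ for all $k\le k_0$. Lemma A.4(b) bounds the path between these times. Lemma B.2 then gives the $L_p$ convergence. ∎

*Proof of Theorem 3.3(b).* Here $\gamma^*=1/s$, so Proposition 3.2(a) gives convergence in f.d.d. Each $\tau_i$ is the first large step, so the tightness argument above applies unchanged. Use Lemma B.2. ∎

*Proof of Corollary 3.6.* For each $u>0$, every subsequential limit law of $X_{\lfloor u/\gamma^*\rfloor}$ provided by the theorems is carried by $\bigcup_{i\in V^*}M_i$. Since every sequence has such a subsequence, $\mathbf P(X_{\lfloor u/\gamma^*\rfloor}\notin\bigcup_{i\in V^*}M_i^\rho)\to0$. Integrate over $u\in(0,t)$ and apply Markov's inequality. ∎

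## D Proof of Proposition C.1

### D.1 A one-step expansion

Let $\tilde Z$ have the law of $Z$ conditioned on $|\eta Z|\le\delta$. For $G\in C^3(I_i)$ and $z\in D_i$, define

$$\mathcal AG(z)=\int_{|w|\le\delta}\big[G(z+\sigma(z)w)-G(z)-\nabla G(z)^\top\sigma(z)w\big]\nu(dw)-\nabla G(z)^\top\sigma(z)\int_{|w|>\delta}w\,\nu(dw)$$

if $\alpha<2$, and $\mathcal AG=\frac12\operatorname{tr}(\sigma\Sigma\sigma^\top\nabla^2G)$ if $\alpha\ge2$. We claim that, uniformly in $z\in D_i$,

$$s\,\mathbf E\big[G\big(z-\eta\nabla f(z)+\eta\sigma(z)\tilde Z\big)-G(z)\big]=-s\eta\,\nabla G(z)\cdot\nabla f(z)+\mathcal AG(z)+O(|\nabla f(z)|)+o(1). \tag{D.1}$$

This does not require $M_i$ to be smooth.

Put $\Delta=\eta\sigma(z)\tilde Z$. All points involved lie in $D_i^{2\bar\sigma\delta}\subset I_i$, and

$$G(z+\Delta-\eta\nabla f(z))-G(z+\Delta)=-\eta\nabla G(z)\cdot\nabla f(z)+O\big(\eta|\nabla f(z)|(|\Delta|+\eta)\big).$$

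Since $\mathbf E|\Delta|=O(\eta)$ and $\eta^2s=O(1)$, the error contributes $O(|\nabla f(z)|)$ to (D.1). It remains to show that $s\,\mathbf E[G(z+\Delta)-G(z)]\to\mathcal AG(z)$ uniformly.

Let $\alpha<2$. The linear term converges by (A.1). The remainder is $O(|\eta\tilde Z|^2)$, so by (A.2) the region $|\eta\tilde Z|\le r$ contributes $O(r^{2-\alpha})$. On the region $r<|\eta\tilde Z|\le\delta$, Assumption 2 gives convergence, uniformly in $z$ by equicontinuity. Let $r\downarrow0$.

Let $\alpha\ge2$. The linear term is $O(sH_\eta)=o(1)$, and the quadratic term converges by (A.3). For every $r>0$, the cubic remainder is at most $c\,r+c\,sH(r/\eta)=c\,r+o(1)$. This proves (D.1).

### D.2 Proof of part (a)

By Lemma A.2 and a diagonal argument, there are $k_\eta=o(s)$ such that $X_{k_\eta}\to\Phi(x)$ in probability. With probability tending to one, none of the first $k_\eta$ steps is large. By (CM), we may therefore assume $x\in M_i$.

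Condition on the absence of large steps up to time $2us$. This event has probability bounded below, and under it the noise is iid with the law of $\tilde Z$. By Lemma A.4(b),(c), with conditional probability tending to one $X$ stays in $D_i$ up to that time, and

$$\operatorname{dist}(X_{\lfloor ts\rfloor},M_i)\to0\quad\text{in probability, for each }t\in(0,2u]. \tag{D.2}$$

Let $\xi^\eta_t=\Phi(X_{\lfloor ts\rfloor})$, stopped when $X$ leaves $D_i$. Since $\Phi$ is constant along the flow, $D\Phi\,\nabla f=0$. So the first term on the right of (D.1) vanishes for $G=g\circ\Phi$.

The increments of $\Phi(X_n)$ thus have conditional mean $O(1/s)$. Their conditional second moment is $O(1/s)$ by (A.2) and (A.3). Aldous's criterion [5, Theorem 16.10] shows that $\xi^\eta$ is tight in the Skorokhod topology.

By (D.2), both $|\nabla f(X_{\lfloor ts\rfloor})|$ and $|X_{\lfloor ts\rfloor}-\xi^\eta_t|$ tend to zero in probability. Also $\mathcal A(g\circ\Phi)$ is continuous and equals $\mathcal L^0g$ on $M_i$. By (D.1) and bounded convergence, every limit point of $\xi^\eta$ is an $M_i$-valued solution of the martingale problem for $\mathcal L^0$.

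To see that this solution is unique, we write $\mathcal L^0$ as the generator of a stochastic differential equation. For $\alpha\ge2$, the diffusion coefficient is $D\Phi\,\sigma\Sigma^{1/2}$ and the drift is $\mathcal A\Phi$, taken coordinatewise. For $\alpha<2$, the equation is

$$d\xi_t=\mathcal A\Phi(\xi_t)\,dt+\int_{|w|\le\delta}F(\xi_{t-},w)\,\widetilde{\mathcal N}(dt,dw),\qquad F(z,w)=\Phi(z+\sigma(z)w)-\Phi(z), \tag{D.3}$$

where $\widetilde{\mathcal N}$ is a compensated Poisson measure with intensity $dt\,\nu(dw)$.

Since $\Phi\in C^3$, the maps $F(\cdot,w)$ and $F(\cdot,w)-D\Phi\,\sigma w$ are Lipschitz near $M_i$, with constants $O(|w|)$ and $O(|w|^2)$ respectively. After multiplication by a cutoff equal to one near $M_i$, the coefficients in both cases satisfy the usual global Lipschitz conditions. So pathwise uniqueness holds.

Every solution of the martingale problem is a weak solution of the equation [17]. Hence the limit is unique, and it is a strong Markov process $\Xi^0$ with no fixed discontinuities. Thus $\Phi(X_{n_\eta})\Rightarrow\Xi^0_u$. Finally, $X_{n_\eta}-\Phi(X_{n_\eta})\to0$ in probability by Lemma A.4(c). ∎

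### D.3 Proof of part (b)

The claim is trivial if $M_i$ is a point. Otherwise, we find $c,r,t_1>0$ and a probability measure $\vartheta$ on $[0,t_1]$, with $t_1$ in its support, such that

$$P^0_t(x,\cdot)\ge c\int\vartheta(du)\int_{M_i\cap B_r(x)}\operatorname{vol}(dz)\,P^0_{t-u}(z,\cdot),\qquad x\in M_i,\ t\ge t_1. \tag{D.4}$$

For $x\in M_i$, the map $D\Phi(x)$ is onto $T_xM_i$, because $\Phi$ is the identity on $M_i$.

Let $\alpha\ge2$. In a chart, $\Xi^0$ is then a uniformly elliptic diffusion with Lipschitz coefficients. Such a diffusion, killed on leaving a ball, has a transition density that is continuous and strictly positive inside the ball at positive times; see [11, Ch. 3, §7] or [1]. A finite cover of $M_i$ gives (D.4), with $\vartheta$ the point mass at $t_1=1$.

Let $\alpha<2$. By Assumption 2, $\nu$ dominates a positive multiple $\nu_0$ of Lebesgue measure on $\{|w|\le\delta\}$. For $z\in M_i$, the map $w\mapsto\Phi(z+\sigma(z)w)$ into $M_i$ is a submersion at $w=0$. By the implicit function theorem and compactness, the image of $\nu_0$ dominates $c\operatorname{vol}$ on $M_i\cap B_{2r}(z)$, with $c$ and $r$ independent of $z$.

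Split off from the Poisson measure in (D.3) an independent part of intensity $dt\,\nu_0(dw)$. Choose $t_1$ so small that the process run without these jumps stays in $B_r(x)$ up to time $t_1$ with probability at least $1/2$, for all $x$. This is possible by Doob's inequality. Conditioning on the first split-off jump gives (D.4), with $\vartheta$ uniform on $[0,t_1]$.

Since $M_i$ is compact and connected, some power $k$ of the kernel $\mathbf 1\{|z-x|<r\}\operatorname{vol}(dz)$ dominates $c'\operatorname{vol}$. Iterating (D.4) $k$ times, with $t_0=kt_1$, gives

$$P^0_{t_0}(x,\cdot)\ge\mu^0:=c''\int\vartheta^{*k}(du)\int_{M_i}\operatorname{vol}(dz)\,P^0_{t_0-u}(z,\cdot).$$

The point $t_0$ is in the support of $\vartheta^{*k}$, and $\Xi^0$ is right continuous. So $\mu^0$ charges every nonempty open subset of $M_i$. For $t\ge t_0$, use $P^0_t=P^0_{t-t_0}P^0_{t_0}$. ∎

## E Proof of Proposition C.2

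Here $s=1/H_\eta$. Since $J_i\ge2$, Lemma A.4(a) gives $\tau_i/s\to\infty$ in probability. Let $P$ be the one-step kernel of $X$. All estimates below are for small $\eta$.

**Step 1: The iterates linger near regular points.** Let $x$ be regular and $r>0$. We claim that there are $r'\in(0,r)$ and $t>0$ such that

$$\inf_{z\in B_{r'}(x)}\mathbf P_z\big(X_n\in B_r(x)\text{ for all }n\le ts\big)\ge1/2. \tag{E.1}$$

We may decrease $r$, so assume that $\Lambda$ is defined on the closure of $B_{2r}(x)$. Choose $\delta_1>0$ with $2\delta_1\sup_{B_r(x)}\|\sigma\|\le\min(r,b)$. Let $X'$ be the recursion driven by $Z_n\mathbf 1\{|\eta Z_n|\le\delta_1\}$. It agrees with $X$ up to time $ts$, except with probability at most $t\delta_1^{-\alpha}+o(1)$.

For $z\in B_r(x)$, Taylor's formula, (A.1) and (A.2) give

$$\mathbf E_z\Lambda(X'_1)-\Lambda(z)\le-\eta\nabla\Lambda(z)\cdot\nabla f(z)+c/s\le c/s.$$

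By optional stopping, $X'$ leaves $B_r(x)$ by time $ts$ with probability at most

$$\frac{\Lambda(z)+ct}{\min\{\Lambda(y):r\le|y-x|\le2r\}}.$$

Taking $r'$ and $t$ small proves (E.1).

**Step 2: Jumps reach nearby balls.** By Assumption 5 and a linear change of variables,

$$P(z,dy)\ge\frac cs\,\mathbf 1\{c'\eta\le|y-z|<b\}\,dy,\qquad z\in M_i^b. \tag{E.2}$$

We also need a hitting estimate. Let $m=\lfloor t's\rfloor$ for some $t'>0$. Suppose that $P(z,B)\ge c/s$ for all $z$ in a set $E$, and that $\mathbf P(X_n\in E)\ge1/2$ for $m/2\le n<m$. The hitting time $\zeta$ of $B$ then satisfies

$$\mathbf P(\zeta\le m)\ge\frac cs\sum_{m/2\le n<m}\mathbf P(\zeta>n,X_n\in E)\ge\frac{c\lfloor m/2\rfloor}s\Big(\frac12-\mathbf P(\zeta\le m)\Big). \tag{E.3}$$

So $\mathbf P(\zeta\le m)$ is bounded below by a positive constant.

**Step 3: Every regular point is accessible.** Fix a regular point $x_*$, a radius $r\le b/8$ and a compact $A\subset I_i$. Choose regular points $x_1=x_*,x_2,\dots,x_l$ such that the balls $B_{b/8}(x_k)$ cover $M_i$. Choose $r'$ and $t$ so that (E.1) holds at all of them, and put $B^{(k)}=B_{r'}(x_k)$. Call $k$ and $k'$ adjacent if $|x_k-x_{k'}|<b/4$. This graph is connected because $M_i$ is.

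Use (E.2) and (E.3) with $t'=t/(2l)$, in two ways.

- From $A$, take $E=\bigcup_kB_{b/8}(x_k)$ and $B=\bigcup_kB^{(k)}$. Lemma A.4(c) supplies the bound on $\mathbf P(X_n\in E)$.
- From $B^{(k)}$, take $E=B_r(x_k)$ and $B=B^{(k')}$ with $k'$ adjacent to $k$. Now (E.1) supplies that bound.

At most $l$ such moves lead to $B^{(1)}$. By the strong Markov property, $B^{(1)}$ is hit by time $m_1=\lfloor ts/2\rfloor$ with probability bounded below. One more use of (E.1) gives

$$P^n\big(z,B_r(x_*)\big)\ge c_1,\qquad z\in A,\quad m_1\le n\le2m_1. \tag{E.4}$$

**Step 4: A Doeblin bound.** We use the classical splitting of a Markov kernel. Let $\upsilon$ be the uniform law on a ball of radius $b/8$ whose center is at distance $b/2$ from $x_*$. By (E.2), for small $c_2$, the kernel $P$ dominates

$$\hat P(z,\cdot)=\frac{c_2}s\,\mathbf 1\{z\in B_r(x_*)\}\,\upsilon.$$

Decrease $c_2$ so that $2m_1c_2/s\le c_1/2$. For $n\le2m_1$, the nonnegative kernel $P^n-(P-\hat P)^n$ then has mass at most $c_1/2$. Expand $P^{2m_1}$ according to the first factor $\hat P$ and use (E.4). For $z\in A$, this gives

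$$P^{2m_1}(z,\cdot)\ge\sum_{n=m_1}^{2m_1-1}(P-\hat P)^n\hat PP^{2m_1-n-1}(z,\cdot)\ge\frac{c_1c_2}{2s}\sum_{n=m_1}^{2m_1-1}\upsilon P^{2m_1-n-1}.$$

The last measure does not depend on $z$, and its mass is at least some $c_3>0$.

**Step 5: Mixing.** Given $A$, apply Step 4 to the set $A'$ of Lemma A.4(b). Two copies of $X$ started in $A$ can be coupled with probability at least $c_3$ in each block of $2m_1$ steps that both begin in $A'$. For fixed $k$, both stay in $A'$ during $k$ blocks with probability tending to one. So they are still uncoupled after $k$ blocks with probability at most $(1-c_3)^k+o(1)$. Hence

$$\lim_{u\to\infty}\limsup_{\eta\downarrow0}\sup_{z,z'\in A}\big\|P^{\lfloor us\rfloor}(z,\cdot)-P^{\lfloor us\rfloor}(z',\cdot)\big\|_{TV}=0. \tag{E.5}$$

Fix $z_0\in M_i$. Let $n_\eta=\lfloor s\lambda^{-1/2}\rfloor$ and $\mu_\eta=P^{n_\eta}(z_0,\cdot)$. Then $n_\eta/s\to\infty$ and $\gamma_in_\eta\to0$. By Lemma A.4, the laws $\mu_\eta$ are tight, and their limit points are carried by $M_i$. Pass to a subsequence along which $\mu_\eta\Rightarrow\pi_i$.

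Write $\mu_\eta=P^{n_\eta-\lfloor us\rfloor}(z_0,\cdot)P^{\lfloor us\rfloor}$. By Lemma A.4(b), the first factor is asymptotically carried by a fixed compact subset of $I_i$. So (E.5) gives the limit required in Condition 1.

The same decomposition with $m_1$ in place of $\lfloor us\rfloor$, together with (E.4), gives $\liminf\mu_\eta(B_r(x_*))>0$ for every regular $x_*$ and every small $r$. Every regular point thus lies in the support of $\pi_i$. By density, the support is $M_i$. ∎

## F Proof of Proposition 3.7

Write $\bar u=\chi(u)$. The attraction fields are the half-spaces $I_\pm=\{\pm u>0\}$. Each contains one set of minima $M_\pm$, the union of the segment $\{v=0,|\bar u|\le1\}$ and the disc $\{\bar u=0,|v|\le1\}$.

Along the flow, $|\bar u|$ and $|v|$ are nonincreasing, while the sign of $\bar u$ and the direction of $v$ do not change. So every trajectory in $I_\pm$ converges to a critical point in $I_\pm$, and the only such points are those of $M_\pm$. Thus Assumptions 1 and 3 hold.

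The set $N$ is a hyperplane, and the two widths are equal by symmetry, so Assumption 4 holds. The widths are at least two because $\operatorname{dist}(M_\pm,N)=2>b$. Apart from the crossing point, the rim of the disc and the ends of the segment, all points of $M_\pm$ are Morse–Bott and hence regular.

Now let $\alpha\ge2$, so that $\Sigma=\mathrm{Id}/9$. Put $q=\bar u^2-|v|^2$ and $G=q_+^4\in C^3$. On $\{|u|>1\}$,

$$\nabla G\cdot\nabla f=32\,q_+^3\big[\bar u^2(\bar u^2-1)_+-|v|^2(|v|^2-1)_+\big]\ge0,$$

$$\Delta G=48\,q_+^2(\bar u^2+|v|^2)-56\,q_+^3.$$

Hence $\mathcal AG=\Delta G/18=-\frac49g$ on $M$, where $g=\min(\bar u^6,1)$.

Fix $t>0$, and let $z_\eta\to z\in M$. Since $sH_\eta\to0$, we have $\max_{n\le ts}|\eta Z_n|\to0$ in probability. By Lemma A.1 and claim $(*)$ with $A=M_\pm$, it follows that $\max_{n\le ts}\operatorname{dist}(X_n,M)\to0$ in probability. Sum (D.1) over the first $\lfloor ts\rfloor$ steps, stopped on leaving a small neighborhood of $M$, and use $G\ge0$. This gives

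$$\limsup_{\eta\downarrow0}\ \mathbf E_{z_\eta}\frac1{\lfloor ts\rfloor}\sum_{n<\lfloor ts\rfloor}g(X_n)\le\frac{9\max_MG}{4t}=\frac9{4t}. \tag{F.1}$$

Suppose that (3.2) holds along a sequence, with $x_0\in I_+$. Then

$$\int_0^1\mathbf Eg(X_{\lfloor r/\gamma^*\rfloor})\,dr\to\int_0^1\mathbf E\,\pi_{Y_r}(g)\,dr.$$

Since $s\gamma^*\to0$, averaging the left side over time shifts by $n<\lfloor ts\rfloor$ steps changes it by $o(1)$. For each $r>0$, (3.2) shows that $X_{\lfloor r/\gamma^*\rfloor}$ approaches $M$ in probability. By the Markov property and (F.1), the limit is therefore at most $9/(4t)$.

As $t$ is arbitrary and $Y$ starts at the index $+$, we get $\pi_+(g)=0$. So $\pi_+$ is carried by the disc. The same argument applies to $\pi_-$. ∎
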